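# The price of orthogonality in Stiefel interpolation: dimension-free bounds and a spectral-norm threshold at four parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for interpolation on the Stiefel manifold $\mathrm{St}(n,p)$ usually require the data to fit into a chart, or a Euclidean interpolant to stay close to the manifold. We remove this locality assumption. Given a Euclidean interpolant in $d$ parameters with bounded derivatives of orders $1,\dots,k$, we ask for a Stiefel-valued map that matches the same data and has comparable pointwise error and comparable derivatives. For $d>n-p$ this is impossible in general.

For $d\le n-p$ we prove two results. If $n/(n-p)$ is bounded, for instance if $n\ge 2p$, such a map exists in every unitarily invariant norm, with constants independent of $n$ and $p$. In the spectral norm we treat all ratios. There the error stays comparable, while the derivative scale grows by a factor of order $1$ for $d\le3$ and of order $(n/(n-p))^{1/4}$ for $d\ge4$. These orders are optimal up to factors depending only on $d$ and $k$, which our proof does not make explicit. The upper bound rests on Bott periodicity and the lower bound on a Chern–Simons integral. As an application, we determine the spectral-norm Lipschitz extension constant of $\mathrm{St}(n,p)$ up to factors depending only on $d$.

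## 1. Introduction

Parametric model-order reduction calls for the interpolation of points on the Stiefel manifold
$$\mathrm{St}(n,p)=\{V\in\mathbb R^{n\times p}:V^TV=I_p\}.$$
One is given samples of a map $U:\mathbb R^d\to \mathrm{St}(n,p)$, possibly with derivatives, and seeks a Stiefel-valued map that reproduces them. The number $d$ of parameters is usually small and the matrices are large. Bounds are therefore most useful when they do not depend on $n$ and $p$.

The standard methods are local. One class works in normal coordinates or with retractions [18, 21]. Jensen and Zimmermann [10] show that the polar-light and Cayley retractions amplify coordinate errors asymptotically by at most $3$ and $2$, for all $n$ and $p$. They also observe that the inverse retractions can be arbitrarily ill-conditioned, and they guarantee their existence on normal neighborhoods of spectral radius $\pi/6$ and $\pi/4$. A second class interpolates in the ambient space and projects to the manifold [5, 6]. Here the projection is the polar factor, which breaks down where the Euclidean interpolant loses rank.

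Extension theory is global, but its constants depend on the target. Lipschitz maps from subsets of $\mathbb R^d$ into a compact $(d-1)$-connected Riemannian manifold extend with a bounded loss [13], and quantitative null-homotopies into fixed targets are studied in [3, 14]. Wang, Xie and Yu [20] obtain Lipschitz bounds for K-theory classes that are independent of the matrix size. Their matrices may be enlarged freely, which an interpolation problem does not permit.

*Original contribution.* Let $G:\mathbb R^d\to\mathbb R^{n\times p}$ be any Euclidean interpolant of class $C^{k-1,1}$, $k\ge1$. We measure its variation by
$$[G]_k=\max_{1\le|\alpha|\le k}\ \operatorname*{ess\,sup}_{x}\|\partial^\alpha G(x)\|^{1/|\alpha|},$$
so that $1/[G]_k$ is the length scale on which $G$ is smooth. We look for $F:\mathbb R^d\to\mathrm{St}(n,p)$ with
$$\|F(x)-V\|\le C\,\|G(x)-V\|\qquad\text{for all }x\in\mathbb R^d,\ V\in \mathrm{St}(n,p),\tag{1.1}$$
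$$[F]_k\le K\,[G]_k.\tag{1.2}$$
By (1.1), $F$ inherits the interpolation conditions and the error bounds of $G$. The best factor $K$ is the price of orthogonality. We prove the following.

1. If $d>n-p$, then no finite $K$ exists, in any unitarily invariant norm (Theorem 3.8).
2. If $d\le n-p$ and $n\le\gamma(n-p)$, then (1.1) and (1.2) hold in every unitarily invariant norm, with $C=C(d)$ and $K=K(d,k,\gamma)$ (Theorem 3.2).
3. If $d\le n-p$, then in the spectral norm (1.1) holds with an absolute constant. Up to factors depending only on $d$ and $k$, the best $K$ is
$$\kappa=\begin{cases}1,& d\le3,\\[2pt] \big(\tfrac{n}{n-p}\big)^{1/4},& d\ge4\end{cases}\tag{1.3}$$
(Theorems 3.7 and 3.8).

The third statement is the main result. The manifold $\mathrm{St}(n,p)$ is $(n-p-1)$-connected, so its topology does not distinguish $d=3$ from $d=4$ when $n-p\ge4$. The threshold appears only when one asks for uniformity in the dimensions.

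Several ideas are borrowed. A generic perturbation before projecting goes back to Hardt and Lin [8]. Passing from stable to unstable homotopy groups of matrix algebras follows the pattern of Rieffel [15], and descending from complex to real K-theory is a known device [12]. Making a map follow a differential form cell by cell comes from [3, 14]. The lower bound is in the spirit of Gromov's K-area [7].

*Organization:* Section 2 collects matrix estimates and the topological facts that we use. Section 3 contains the upper and lower bounds. Section 4 applies them to Hermite interpolation and to scattered data, and Section 5 concludes.

## 2. Background

Throughout, $r=n-p$, and $E\in\mathrm{St}(n,p)$ consists of the first $p$ columns of $I_n$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_p$. The letter $C$ denotes constants that may change from line to line. They never depend on $n$, $p$ or the choice of norm.

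The norm $\|\cdot\|$ is a symmetric gauge function of the $p$ largest singular values, scaled to agree with $\|\cdot\|_2$ on matrices of rank one. Up to scaling, this covers every unitarily invariant norm on $\mathbb R^{n\times p}$. It defines a norm on real or complex matrices of any size, and
$$\|X\|_2\le\|X\|\le p\|X\|_2,\qquad \|AXB\|\le\|A\|_2\|X\|\|B\|_2 .$$
The distance from $X\in\mathbb R^{n\times p}$ to $\mathrm{St}(n,p)$ is
$$\operatorname{dist}(X)=\|\operatorname{diag}(\sigma_i(X)-1)\|,$$
and it is attained at any polar factor of $X$ [9, Theorem 8.4].

### 2.1. Two orthonormalization maps

We use the polar factor and a rational approximation of it that is defined everywhere:
$$P(X)=X(X^TX)^{-1/2},\qquad T(X)=2X(I_p+X^TX)^{-1}.$$

**Lemma 2.1.** *Let $X\in\mathbb R^{n\times p}$ and $V\in\mathrm{St}(n,p)$.*

1. *We have $\|T(X)\|_2\le1$, $\|T(X)-V\|\le3\|X-V\|$ and*
$$\operatorname{dist}(T(X))\le\min\{1,\|X-V\|_2\}\,\|X-V\|.$$
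2. *We have $[T\circ G]_k\le C[G]_k$ with $C=C(d,k)$. If all singular values of $G$ stay in $[\delta,1/\delta]$, then $[P\circ G]_k\le C[G]_k$ with $C=C(d,k,\delta)$.*
3. *We have $\|T(X)-V\|_F\le(1+C\|X-V\|_2)\|X-V\|_F$ with an absolute constant $C$.*

*Proof.* The map $T$ replaces each singular value $\sigma$ by $\tau=2\sigma/(1+\sigma^2)$, and
$$0\le1-\tau=\frac{(1-\sigma)^2}{1+\sigma^2}\le\min\{1,|1-\sigma|\}\,|1-\sigma|.$$
In particular $\|T(X)-X\|\le2\operatorname{dist}(X)$, and the first claim follows.

Let $\hat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$. Then $T(X)$ is the upper right block of $(\hat X+iI)^{-1}+(\hat X-iI)^{-1}$. Both resolvents have spectral norm at most $1$, so differentiation gives
$$\|T^{(j)}(X)[Y_1,\dots,Y_j]\|\le C_j\|Y_1\|\,\|Y_2\|_2\cdots\|Y_j\|_2 .\tag{2.1}$$
The same bound holds for $P$, with constants depending on $\delta$. To see this, write $(X^TX)^{-1/2}$ as a Cauchy integral over a fixed contour around $[\delta^2,\delta^{-2}]$. The chain rule now proves the second claim.

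Finally, $T(V)=V$, and $T'(V)[Y]=Y-\frac12V(V^TY+Y^TV)$ is the orthogonal projection onto the tangent space at $V$. Taylor's formula and (2.1) give the third claim. ∎

### 2.2. Homotopy groups of orthogonal groups

We call an integer $j$ *critical* if $j\equiv3 \pmod 4$. For such $j$ we consider the polynomial $j$-form
$$\omega_j=\operatorname{tr}\big((X^T\mathrm dX)^{\wedge j}\big)$$
on matrices of any size. It is invariant under left multiplication by a constant orthogonal matrix. Stokes' theorem holds for pull-backs of smooth forms by Lipschitz maps, and we use it in this generality. The following facts are classical.

* **(H1)** We have $\pi_j(\mathrm{St}(n,p))=0$ for $j<r$. The sphere $S^r\subset\mathrm{St}(n,p)$ obtained by fixing the first $p-1$ columns is not null-homotopic. The map from $\pi_j(O(m))$ to the stable group $\pi_j(O)$ is onto for $m\ge j+1$ and bijective for $m\ge j+2$ [19].
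* **(H2)** If $j$ is not critical, then $\pi_j(O)$ has at most two elements. If $j$ is critical, then $\pi_j(O)=\mathbb Z$, and there is a constant $c_j\ne0$ such that $\int_{S^j}g^*\omega_j=c_j[g]$ for all Lipschitz maps $g:S^j\to O(m)$ [2].

**Lemma 2.2.** *For all $j$ and $\Lambda$ there is $\Lambda'$ with the following property. Let $m\ge j+1$ and $a\in\pi_j(O)$, with $|a|\le\Lambda m$ if $j$ is critical. Then $a$ is represented by a based map $b:S^j\to O(m)$ that is $\Lambda'$-Lipschitz in the spectral norm.*

*Proof.* Fix a based Lipschitz map $\beta:S^j\to O(j+1)$ that represents a generator. There is room for $\lfloor m/(j+1)\rfloor\ge m/(2j+2)$ diagonal blocks of this size. Fill them with pointwise powers $\beta^{a_i}$, where $\sum_i a_i=a$ and $|a_i|\le(2j+2)\Lambda+1$. The spectral norm of a block diagonal matrix is the largest norm of a block, which gives the bound. ∎

### 2.3. Real and complex K-theory

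Let $A$ be a unital real $C^*$-algebra with complexification $A_{\mathbb C}$. We need the following facts; see [12, 17].

* **(K1)** The groups $KO_i(A)$ are $8$-periodic, and $KO_{j+1}(A)=\varinjlim_N\pi_j(O_N(A))$ for $j\ge0$. Here $O_N(A)$ is the group of orthogonal $N\times N$ matrices over $A$, with the norm topology. The groups $K_i(A_{\mathbb C})$ are $2$-periodic.
* **(K2)** There is a natural exact sequence
$$\cdots\to K_{i+1}(A_{\mathbb C})\xrightarrow{\partial}KO_{i-1}(A)\xrightarrow{\eta}KO_i(A)\xrightarrow{c}K_i(A_{\mathbb C})\to\cdots,$$
where $c$ is complexification, and $\eta^3=0$.
* **(K3)** If $4\mid i$, then $KO_i(\mathbb R)=\mathbb Z$ and $c$ is injective on it. Otherwise $KO_i(\mathbb R)$ has at most two elements.

## 3. Orthonormalization of Euclidean interpolants

We call $G$ *normalized* if $\|G(x)\|_2\le1$ for all $x$ and $[G]_k\le1$. Lemma 2.1 will reduce the general problem to this case.

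### 3.1. Frames with bounded ratio $n/(n-p)$

We first perturb $G$ so that it has well-conditioned columns everywhere. The perturbation is proportional to the defect of orthogonality.

**Lemma 3.1.** *Let $d\le r$ and $n\le\gamma r$. Let $G$ be normalized and put $D=I_p-G^TG$. There is a smooth map $W:\mathbb R^d\to\mathbb R^{n\times p}$ such that $H=G+WD$ satisfies*
$$\|W\|_2\le C_1(d),\qquad \sigma_p(H)\ge\delta(d,\gamma)>0,\qquad [H]_k\le C_2(d,k).$$

*Proof.* The function $s=1+\|D\|$ is $2\sqrt d$-Lipschitz, and $1\le s\le p+1$. Put $c=1/(100\sqrt d)$. Choose a maximal disjoint family of balls $B(x_i,cs(x_i))$, and let $B_i=B(x_i,6cs(x_i))$.

The concentric balls of half the radius of $B_i$ cover $\mathbb R^d$, and $s$ varies by a factor less than $2$ on each $B_i$. By comparing volumes, each $B_i$ meets at most $N=N(d)$ of the balls $B_l$, itself included. We call these its neighbors. Normalizing bump functions, we obtain smooth functions $\varphi_i$ supported in $B_i$ with
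$$\sum_i\varphi_i^2=1,\qquad|\partial^\alpha\varphi_i|\le C_\alpha s^{-|\alpha|}.$$

Let $W=\sum_i\varphi_i\Gamma_i$, where the $\Gamma_i$ are independent $n\times p$ matrices with independent $\mathcal N(0,1/n)$ entries. For each fixed $x$, the matrix $W(x)$ has the same law as $\Gamma_i$. For $R\ge2$ we have $\Pr(\|\Gamma_i\|_2>R)\le e^{-n(R-2)^2/2}$ [4]. Fix $R=R(d)$ so that this is at most $1/(8N^3)$.

Let $\mathcal A_i$ be the event that $\|\Gamma_l\|_2\le R$ for all neighbors $B_l$ of $B_i$. On this event, the following bounds hold in $B_i$:
$$\|W\|_2\le C_1:=NR,\qquad \|\partial^\alpha H\|\le C\quad(1\le|\alpha|\le k).\tag{3.1}$$
Indeed, by Leibniz' rule the only term that needs attention is $(\partial^\alpha W)D$, and its norm is at most $Cs^{-1}\|D\|\le C$.

*A small singular value is unlikely.* Put $\varepsilon=1/(4C_1)\le1/8$. Suppose that $\mathcal A_i$ holds. If $x\in B_i$, $|v|=1$ and $|D(x)v|\le\varepsilon$, then $|G(x)v|^2\ge 7/8$. Hence
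$$|H(x)v|\ge\sqrt{7/8}-\tfrac14>\tfrac12.\tag{3.2}$$

For $0<\delta\le1$, take the product of a $\delta$-net of $B_i$ and a $\delta$-net of $S^{p-1}$. By volume comparison it can be chosen with at most
$$\big(3(p+1)/\delta\big)^d\cdot2p\,(3/\delta)^{p-1}\le C^n\delta^{-(d+p-1)}$$
points, where $C=C(d)$. Suppose that $\mathcal A_i$ holds and that $\sigma_p(H)<\delta$ somewhere in $B_i$. By (3.1), some net point $(x,v)$ then satisfies $|H(x)v|\le\Lambda\delta$, with $\Lambda=\Lambda(d)$. If $\Lambda\delta\le\frac12$, then (3.2) forces $|D(x)v|>\varepsilon$.

For a fixed net point with $|D(x)v|>\varepsilon$, the vector $H(x)v$ is Gaussian with covariance $n^{-1}|D(x)v|^2I_n$. Its density is at most $(2\pi\varepsilon^2/n)^{-n/2}$, and the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Therefore
$$\Pr(|H(x)v|\le\Lambda\delta)\le(\sqrt e\,\Lambda\delta/\varepsilon)^n.$$
We sum over the net and use $r-d+1\ge r/d\ge n/(\gamma d)$. This gives
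$$\Pr\big(\mathcal A_i\text{ and }\inf_{B_i}\sigma_p(H)<\delta\big)\le C^n\delta^{\,r-d+1}\le\big(C\delta^{1/(\gamma d)}\big)^n .$$
Choose $\delta=\delta(d,\gamma)$ so that $\Lambda\delta\le\frac12$ and $C\delta^{1/(\gamma d)}\le1/(8N^2)$.

*All balls at once.* Let $\mathcal E_i$ be the event that $\mathcal A_i$ fails or $\inf_{B_i}\sigma_p(H)<\delta$. Then $\Pr(\mathcal E_i)\le1/(4N^2)$. Moreover, $\mathcal E_i$ is mutually independent of all other events $\mathcal E_l$, with at most $N^2-1$ exceptions. Since $e/4<1$, the Lovász local lemma [1, Chapter 5] shows that any finite number of these events can be avoided simultaneously.

The complement of $\mathcal E_i$ is a closed condition on finitely many of the $\Gamma_l$. By compactness of $\prod_l\{\|\Gamma_l\|_2\le R\}$, one choice of the $\Gamma_l$ avoids all $\mathcal E_i$. Together with (3.1), this proves the lemma. ∎

**Theorem 3.2.** *Let $d\le n-p$ and $n\le\gamma(n-p)$, and let $\|\cdot\|$ be any unitarily invariant norm, scaled as in Section 2. For every $G$ with $[G]_k<\infty$ there is $F:\mathbb R^d\to\mathrm{St}(n,p)$ that satisfies (1.1) with $C=C(d)$ and (1.2) with $K=K(d,k,\gamma)$. For the Frobenius norm, moreover,*
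$$\|F(x)-V\|_F\le\big(1+C\|G(x)-V\|_2\big)\|G(x)-V\|_F .\tag{3.3}$$

*Proof.* Put $\tilde G=T\circ G$. We construct $F$ with
$$\|F-\tilde G\|\le C\operatorname{dist}(\tilde G).\tag{3.4}$$
Then (1.1) and (3.3) follow from the triangle inequality and parts 1 and 3 of Lemma 2.1.

If $G$ is constant, let $F$ be a polar factor of $\tilde G$. Otherwise rescale the variable $x$ by a factor $C[G]_k$, so that $\tilde G$ is normalized. Apply Lemma 3.1 to $\tilde G$ and set
$$F=P(H)=P\big(\tilde G+W(I_p-\tilde G^T\tilde G)\big).\tag{3.5}$$
The singular values of $H$ lie in $[\delta,1+C_1]$, so $[F]_k\le C$ by Lemma 2.1. Undoing the rescaling gives (1.2). Since $\|D\|\le2\operatorname{dist}(\tilde G)$, we also have
$$\|F-\tilde G\|\le\operatorname{dist}(H)+\|WD\|\le\operatorname{dist}(\tilde G)+2\|WD\|\le(1+4C_1)\operatorname{dist}(\tilde G).\qquad∎$$

### 3.2. Filling spheres uniformly in the dimensions

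We now drop the bound on $n/r$. In Sections 3.2 and 3.3 the norm is the spectral norm.

To obtain uniform constants, we treat a whole sequence of Stiefel manifolds as one space. For sequences $\mathbf n=(n_\nu)$ and $\mathbf p=(p_\nu)$, let
$$\mathbf S(\mathbf n,\mathbf p)=\prod_\nu\mathrm{St}(n_\nu,p_\nu),\qquad\mathbf O(\mathbf m)=\prod_\nu O(m_\nu),$$
with the metric $\sup_\nu\|V_\nu-V_\nu'\|_2$. A map into such a space is Lipschitz exactly when its components have a common Lipschitz constant. Two elementary properties will be used.

* **(S1)** Every continuous map from a sphere to $\mathbf S(\mathbf n,\mathbf p)$ is homotopic to a Lipschitz map. Every null-homotopic Lipschitz map has a Lipschitz extension to the ball.

  Indeed, use a partition of unity to approximate the map, or its continuous extension, within $\frac12$ by a Lipschitz map into the Banach space of bounded matrix sequences. Lipschitz boundary values can be kept. Then apply $P$ to each component.

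* **(S2)** Taking the first $p_\nu$ columns defines a fiber bundle $\mathbf O(\mathbf n)\to\mathbf S(\mathbf n,\mathbf p)$ with fiber $\mathbf O(\mathbf n-\mathbf p)$.

  Indeed, if $[\hat V,\hat V_\perp]$ is orthogonal, then $V\mapsto[V,P((I-VV^T)\hat V_\perp)]$ is a local section on $\|V-\hat V\|_2<\frac14$. Its Lipschitz constant does not depend on the dimensions.

Let $A$ be the real $C^*$-algebra of bounded sequences in $\prod_\nu\mathbb R^{m_\nu\times m_\nu}$, so that $O_N(A)=\mathbf O(N\mathbf m)$. Projecting to the $\nu$-th factor sends a class $x\in KO_i(A)$ to a component $x_\nu\in KO_i(\mathbb R)$. In the same way, classes in $K_i(A_{\mathbb C})$ have components in $K_i(\mathbb C)$.

**Lemma 3.3.** *A class in $KO_i(A)$ whose components all vanish is zero.*

*Proof.* Every unitary matrix over $A_{\mathbb C}$ is the exponential of a skew-Hermitian matrix of norm at most $\pi$, so $K_1(A_{\mathbb C})=0$. Two projections of the same size over $A_{\mathbb C}$ are unitarily equivalent exactly when their components have equal ranks. Hence a class in $K_i(A_{\mathbb C})$ is determined by its components. For even $i$, the integer sequences that occur are precisely those of size $O(m_\nu)$.

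Let $x\in KO_i(A)$ have vanishing components. Then $c(x)=0$, so (K2) gives $x=\eta y$ with $y\in KO_{i-1}(A)$. Since $\eta y_\nu=0$, we can write $y_\nu=\partial w_\nu$ with $w_\nu\in K_{i+1}(\mathbb C)$.

We may choose $w_\nu=O(m_\nu)$. If $KO_{i-1}(\mathbb R)$ has at most two elements, take $w_\nu\in\{0,1\}$. Otherwise $c$ is injective on $KO_{i-1}(\mathbb R)=\mathbb Z$, and $c(y_\nu)=c(y)_\nu$ shows that $y_\nu=O(m_\nu)$. In this case $\partial$ is multiplication by an integer, so we can take $|w_\nu|\le|y_\nu|$.

The $w_\nu$ are therefore the components of a class $w\in K_{i+1}(A_{\mathbb C})$. The class $y'=y-\partial w$ has vanishing components, and $x=\eta y'$. Repeating the argument twice shows that $x$ lies in the image of $\eta^3=0$. ∎

**Lemma 3.4.** *Let $m_\nu\ge j+2$ for all $\nu$. A class in $\pi_j(\mathbf O(\mathbf m))$ is trivial if its image in every $\pi_j(O(m_\nu))$ is trivial.*

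*Proof.* By Lemma 3.3 and (K1), the class becomes trivial in $\pi_j(\mathbf O(N\mathbf m))$ for some $N\ge2$. By the exact homotopy sequence of (S2), it remains to show that
$$\pi_{j+1}\big(\mathbf S(N\mathbf m,(N-1)\mathbf m)\big)=0 .$$
Represent a class by a Lipschitz map $f=(f_\nu)$ on $S^{j+1}$. The maps $G_\nu(x)=|x|f_\nu(x/|x|)$ on $\mathbb R^{j+2}$ have a common Lipschitz constant. Apply Theorem 3.2 to them with $d=j+2\le m_\nu$, $k=1$ and $\gamma=N$. We obtain Stiefel-valued maps with a common Lipschitz constant, and by (1.1) they agree with $f_\nu$ on the sphere. Hence $f$ is null-homotopic. ∎

The next result shows that a single integral is the only obstruction to a uniform filling.

**Proposition 3.5.** *For all $j\ge0$ and $\Lambda$ there is $\Lambda'$ with the following property. Let $j<n-p$, and let $f:S^j\to\mathrm{St}(n,p)$ be $\Lambda$-Lipschitz. If $j$ is critical, assume also that*
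$$\Big|\int_{S^j}f^*\omega_j\Big|\le\Lambda\,(n-p).\tag{3.6}$$
*Then $f$ has a $\Lambda'$-Lipschitz extension from the unit ball to $\mathrm{St}(n,p)$.*

*Proof.* Since $n>p$, every point of $\mathrm{St}(n,p)$ has the form $e^XE$ with $X$ skew-symmetric and $\|X\|_2\le\pi$. This settles $j=0$.

Let $j\ge1$, and suppose that the claim fails for some $\Lambda$. Then there are maps $f_\nu:S^j\to\mathrm{St}(n_\nu,p_\nu)$ that satisfy the hypotheses and have no $\nu$-Lipschitz extension. After left multiplication by constant orthogonal matrices, they send the base point to $E$. By (S1), it suffices to show that $f=(f_\nu)$ is null-homotopic in $\mathbf S(\mathbf n,\mathbf p)$. Write $r_\nu=n_\nu-p_\nu\ge j+1$.

*Lifting.* The obstruction to lifting $f$ in the bundle (S2) lies in $\pi_{j-1}(\mathbf O(\mathbf r))$. Its components vanish, because each $f_\nu$ is null-homotopic by (H1). By Lemma 3.4 the obstruction itself vanishes. Thus there is a based continuous map
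$$g=[f,f_\perp]:S^j\to\mathbf O(\mathbf n).$$
We may assume that $g$ is Lipschitz. To arrange this, approximate $f_\perp$ within $\frac14$ by a Lipschitz map $f'$ with the same value at the base point, and replace $f_\perp$ by $P((I-ff^T)f')$.

*The size of the classes.* Let $a_\nu\in\pi_j(O)$ be the class of $g_\nu$, and suppose that $j$ is critical. The matrix-valued forms $g_\nu^T\mathrm dg_\nu$ and $\operatorname{diag}(f_\nu^T\mathrm df_\nu,0)$ differ only in the last $r_\nu$ rows and columns. The coefficients of their difference therefore have rank at most $2r_\nu$.

Expand the $j$-th power and use $|\operatorname{tr}X|\le\operatorname{rank}(X)\|X\|_2$. This shows that $g_\nu^*\omega_j-f_\nu^*\omega_j$ is $O(r_\nu)$, uniformly on the sphere. By (3.6) and (H2), we obtain $a_\nu=O(r_\nu)$.

*Cancellation.* Whether or not $j$ is critical, Lemma 2.2 now provides maps $b_\nu:S^j\to O(r_\nu)$ of class $-a_\nu$ with a common Lipschitz constant. The maps $g_\nu\operatorname{diag}(I_{p_\nu},b_\nu)$ have trivial stable class. Since $n_\nu\ge j+2$, they are null-homotopic in $O(n_\nu)$. By Lemma 3.4, their sequence is null-homotopic in $\mathbf O(\mathbf n)$. Taking the first $p_\nu$ columns gives a null-homotopy of $f$, which is the desired contradiction. ∎

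### 3.3. The spectral-norm setting

We build the interpolant on a grid of mesh $h$. By Stokes' theorem, the pull-back of $\omega_3$ by a bounded map with Lipschitz constant of order one integrates to $O(ph^4)$ over the boundary of a $4$-cell. Proposition 3.5 tolerates $O(n-p)$. Balancing the two quantities leads to (1.3).

**Lemma 3.6.** *Let $d\le r$, let $G$ be normalized, and write $\sigma(x)=\sigma_p(G(x))$. There is a $C(d)\kappa$-Lipschitz map $F_0:\mathbb R^d\to\mathrm{St}(n,p)$ that equals $P\circ G$ on $\{\sigma\ge\frac12\}$.*

*Proof.* Take the cubical grid of mesh $h=1/(8d\kappa)$. Let $Y$ be the union of the closed $d$-cells that meet $\{\sigma\ge\frac12\}$. Since $G$ varies by at most $\frac18$ on a cell, we have $\sigma\ge\frac38$ on $Y$.

Let $\psi$ be the continuous function that is $0$ below $\frac14$, is $1$ above $\frac38$, and is linear in between. Put $G_1=\psi(\sigma)P(G)$, understood as $0$ where $\sigma\le\frac14$. Then $\|G_1\|_2\le1$, the map $G_1$ is $C$-Lipschitz, and $G_1=P\circ G$ on $Y$. For critical $j$, the coefficients of $G_1^*\omega_j$ and $G_1^*\mathrm d\omega_j$ are sums of traces of bounded $p\times p$ matrices. They are therefore at most $Cp$.

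We set $F_0=G_1$ on $Y$ and define $F_0$ on the other cells by induction on their dimension. For constants $\Lambda_j$ that depend only on $j$ and $d$, we maintain two properties on every $j$-cell $\tau$.

* **(a)** After $\tau$ is rescaled to a unit cube, $F_0|_\tau$ is $\Lambda_j$-Lipschitz.
* **(b)** If $j$ is critical, then $\big|\int_\tau F_0^*\omega_j-\int_\tau G_1^*\omega_j\big|\le\Lambda_jr$.

Both properties hold for the cells in $Y$. At the vertices outside $Y$ we put $F_0=E$. Now let $\tau$ be a $j$-cell not contained in $Y$, where $1\le j\le d$, and suppose that $F_0$ has been defined on $\partial\tau$.

If $j-1$ is critical, then $4\le j\le d$, and so $ph^j\le p\kappa^{-4}\le r$. Property (b) on the $2j$ facets and Stokes' theorem give
$$\Big|\int_{\partial\tau}F_0^*\omega_{j-1}\Big|\le2j\Lambda_{j-1}r+\Big|\int_\tau G_1^*\mathrm d\omega_{j-1}\Big|\le Cr+Cph^j\le Cr .$$
A cube is bi-Lipschitz equivalent to a ball, and $j-1<r$. Hence Proposition 3.5 applies for every $j$, and it extends $F_0$ to $\tau$ with property (a).

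If $j$ is critical, we must also arrange (b). The difference
$$t=\int_\tau G_1^*\omega_j-\int_\tau F_0^*\omega_j$$
satisfies $|t|\le Cp$. If $p\le j$, then $|t|\le Cr$ and nothing needs to be done.

Otherwise, precompose $F_0|_\tau$ with the radial Lipschitz map of $\tau$ that fixes $\partial\tau$ and collapses the concentric cube $\tau'$ of half the size to the center. This does not change the integral, and it makes $F_0$ equal to a constant $V$ on $\tau'$. Let $a$ be an integer nearest to $t/c_j$, so that $|a|\le Cp$. Lemma 2.2 gives a $C$-Lipschitz map $b:S^j\to O(p)$ of class $a$. Compose it with a fixed Lipschitz map of degree one from the rescaled cube $\tau'$ to $S^j$ that sends the boundary to the base point. On $\tau'$, replace $V$ by $Vb$.

Since $(Vb)^T\mathrm d(Vb)=b^T\mathrm db$, the integral over $\tau$ increases by $c_ja$. The remaining difference is at most $|c_j|/2\le Cr$. Thus (b) holds, and (a) holds with a larger constant.

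After the last step, $F_0$ is continuous and $\Lambda_d/h$-Lipschitz on each $d$-cell. It is therefore $\Lambda_d/h$-Lipschitz on $\mathbb R^d$. ∎

We now obtain the main upper bound.

**Theorem 3.7.** *Let $d\le n-p$, let $\kappa$ be given by (1.3), and use the spectral norm. For every $G$ with $[G]_k<\infty$ there is $F:\mathbb R^d\to\mathrm{St}(n,p)$ such that*
$$\|F(x)-V\|_2\le11\,\|G(x)-V\|_2\quad\text{for all }x\in\mathbb R^d,\ V\in\mathrm{St}(n,p),$$
*and $[F]_k\le C(d,k)\,\kappa\,[G]_k$.*

*Proof.* As in the proof of Theorem 3.2, we may replace $G$ by a rescaling of $T\circ G$. By part 1 of Lemma 2.1, it then suffices to find, for normalized $G$, a map $F$ with $[F]_k\le C\kappa$ and $\|F-G\|_2\le8\operatorname{dist}(G)$. Here $\operatorname{dist}(G)=1-\sigma$.

Take $F_0$ from Lemma 3.6. Mollifying it at a radius $1/(C\kappa)$ gives a map $F_1$ with $\|F_1-F_0\|_2\le\frac14$ and $[F_1]_k\le C\kappa$. Since $\sigma$ is $\sqrt d$-Lipschitz, there is a smooth function $0\le\chi\le1$ with $[\chi]_k\le C$ that equals $1$ on $\{\sigma\ge\frac34\}$ and is supported in $\{\sigma>\frac12\}$. On the latter set, $F_0=P\circ G$ has derivatives up to order $k$ bounded by $C$.

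The map $H=\chi F_0+(1-\chi)F_1$ therefore satisfies $[H]_k\le C\kappa$ and $\|H-F_0\|_2\le\frac14$. Its singular values lie in $[\frac34,\frac54]$, so $F=P\circ H$ satisfies $[F]_k\le C\kappa$.

Where $\sigma\ge\frac34$, we have $F=P\circ G$ and $\|F-G\|_2=1-\sigma$. Elsewhere, $\|F-G\|_2\le2\le8(1-\sigma)$. ∎

### 3.4. Lower bounds

The lower bounds hold even if $G$ is affine and $F$ is only required to interpolate finitely many values.

**Theorem 3.8.** *In each of the following cases there is an affine map $G:\mathbb R^d\to\mathbb R^{n\times p}$, with Lipschitz constant $1$ and $[G]_k=1$ for all $k$, that has the stated property.*

1. *Let $d>n-p$, and use any of the norms of Section 2. For every $M$ there is a finite set $S$ with $G(S)\subset\mathrm{St}(n,p)$ such that no $M$-Lipschitz map $F:\mathbb R^d\to\mathrm{St}(n,p)$ agrees with $G$ on $S$.*
2. *Let $4\le d\le n-p$, and use the spectral norm. Then the same conclusion holds for $M=\frac12\big(\frac{n}{n-p}\big)^{1/4}$.*

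*Proof.* If every finite subset of a sphere admits an $M$-Lipschitz interpolant, then so does the whole sphere, by the Arzelà–Ascoli theorem. We may therefore prescribe data on a sphere.

For the first claim, let $e_1,\dots,e_n$ be the standard basis and put
$$G(x)=\Big[e_1,\dots,e_{p-1},\sum_{i=1}^{r+1}x_ie_{p-1+i}\Big].$$
On $S^r\subset\mathbb R^{r+1}\times\{0\}$ this is the sphere of (H1), which has no continuous filling.

For the second claim, suppose first that $p\le3$. Then $\kappa^4\le\frac74$, and the two values of $G(x)=[e_1,\dots,e_{p-1},x_1e_p]$ at $x_1=\pm1$ suffice.

Now let $p\ge4$ and $m=\lfloor p/4\rfloor$. Let $Q(x)\in\mathbb R^{4\times4}$ be left multiplication by the quaternion $(x_1,\dots,x_4)$, and put
$$G(x)=E\operatorname{diag}\big(Q(x),\dots,Q(x),I_{p-4m}\big),$$
with $m$ copies of $Q(x)$. Let $F$ be an $M$-Lipschitz Stiefel-valued map on the unit ball $B^4$ that equals $G$ on $S^3$. Write
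$$\theta=F^T\mathrm dF,\qquad Z=(I-FF^T)\,\mathrm dF .$$
The form $\theta$ is skew-symmetric and $\mathrm dF=F\theta+Z$. Hence $\Omega:=\mathrm d\theta+\theta\wedge\theta=Z^T\wedge Z$. We use the Chern–Simons identity
$$\mathrm d\operatorname{tr}\big(\theta\wedge\mathrm d\theta+\tfrac23\theta^{\wedge3}\big)=\operatorname{tr}(\Omega\wedge\Omega).$$
It holds for the corresponding smooth forms on $\mathrm{St}(n,p)$, so Stokes' theorem applies to their pull-backs by $F$.

On $S^3$ the range of $F$ is constant. Thus $Z$ restricts to zero there, and the form under the derivative restricts to $-\frac13\operatorname{tr}\theta^{\wedge3}$. On the tangent frame $x\mathrm i,x\mathrm j,x\mathrm k$, the form $Q^T\mathrm dQ$ takes the values $Q(\mathrm i),Q(\mathrm j),Q(\mathrm k)$. Since $\mathrm{ijk}=-1$, the form $\operatorname{tr}\theta^{\wedge3}$ takes the value $-24m$ on this frame. The sphere has volume $2\pi^2$, so
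$$\Big|\int_{B^4}\operatorname{tr}(\Omega\wedge\Omega)\Big|=16\pi^2m .$$

On the other hand, the coefficient of $\operatorname{tr}(\Omega\wedge\Omega)$ is a signed sum of $24$ terms $\operatorname{tr}(Z_a^TZ_bZ_c^TZ_e)$. Each $Z_a=(I-FF^T)\partial_aF$ has rank at most $r$ and spectral norm at most $M$. The ball has volume $\pi^2/2$, and therefore
$$16\pi^2m\le12\pi^2rM^4 .$$
Comparing antipodal points gives $M\ge1$. Since $4m\ge4p/7$, we conclude that
$$M^4\ge\max\Big\{1,\frac{4p}{21r}\Big\}\ge\frac{4}{25}\cdot\frac nr>\frac1{16}\cdot\frac nr.\qquad∎$$

**Remark 3.9.** In the Schatten $q$-norm with $q>4$, Hölder's inequality bounds each of the $24$ traces by $r^{1-4/q}M^4$. The data have Lipschitz constant $(4m)^{1/q}$. For $4\le d\le r$ and $p\ge4$, the loss is therefore at least a constant times $(p/r)^{1/4-1/q}$. The dependence on $\gamma$ in Theorem 3.2 cannot be removed for these norms either.

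## 4. Hermite interpolation and scattered data

We first record that the construction preserves derivative data.

**Corollary 4.1.** *Let $F$ be obtained from $G$ by Theorem 3.2 or Theorem 3.7, under the respective hypotheses and in the respective norm. Let $U$ be a Stiefel-valued function on a subset of $\mathbb R^d$. Then*
$$\|F(x)-U(x)\|\le C\|G(x)-U(x)\|$$
*at every point of this subset. If $U$ is of class $C^l$ near $x_0$, where $l\le k-1$, and $G$ matches the derivatives of $U$ at $x_0$ up to order $l$, then so does $F$.*

*Proof.* Take $V=U(x)$ in (1.1). If $G-U=o(|x-x_0|^l)$, then $F-U=o(|x-x_0|^l)$. ∎

For example, let $n\ge2p$, and let $U$ be a $C^4$ curve on a compact interval. Let $G$ be its entrywise piecewise cubic Hermite interpolant with maximal step size $h$, continued linearly outside the interval. The classical error bound [16] and (3.3) give a $C^{1,1}$ Stiefel-valued Hermite interpolant with
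$$\|F-U\|_F\le\Big(1+Ch^4\max\|U^{(4)}\|_2\Big)\frac{h^4}{384}\max\|U^{(4)}\|_F ,\qquad[F]_2\le C[G]_2 .$$
Here $C$ is absolute, and $h$ need not be small. For small $h$, the polar factor of $G$ achieves a similar bound. The new point is that $F$ exists and has controlled derivatives even where $G$ loses rank.

For scattered data, let $e(d,n,p)$ be the smallest $K$ such that every $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathrm{St}(n,p)$ has a $KL$-Lipschitz extension $\mathbb R^d\to\mathrm{St}(n,p)$.

**Corollary 4.2.** *In the spectral norm, and up to factors depending only on $d$,*
$$e(d,n,p)\asymp\begin{cases}1,&d\le\min\{3,\,n-p\},\\[2pt]\big(\frac{n}{n-p}\big)^{1/4},&4\le d\le n-p,\\[2pt]\infty,&d>n-p.\end{cases}$$
*If $n\ge2p$ and $d\le n-p$, then $e(d,n,p)\le C(d)$ also in every unitarily invariant norm, and for the Riemannian distances of the Euclidean and the canonical metric.*

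*Proof.* An $L$-Lipschitz map from a subset of $\mathbb R^d$ to any Banach space has a $C(d)L$-Lipschitz extension $G$ [11]. Apply Theorem 3.7 or Theorem 3.2 to $G$ with $k=1$. The lower bounds follow from Theorem 3.8 and the trivial bound $e\ge1$.

The Riemannian distance of the Euclidean metric dominates the Frobenius distance. For maps defined on all of $\mathbb R^d$, the two distances give the same Lipschitz constant. Finally, the distances of the canonical and the Euclidean metric differ by a factor of at most $\sqrt2$. ∎

## 5. Concluding remarks

We have compared Stiefel-valued interpolation with unconstrained interpolation for arbitrarily spread data. Uniform bounds require $d\le n-p$ (Theorem 3.8). Under this condition, the error of a Euclidean interpolant is retained up to a constant, and the cost in smoothness is

* bounded independently of $n$ and $p$ in every unitarily invariant norm, if $n/(n-p)$ is bounded (Theorem 3.2);
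* of order $1$ for $d\le3$ and of order $(n/(n-p))^{1/4}$ for $d\ge4$ in the spectral norm, without further restrictions (Theorems 3.7 and 3.8).

The results are existence theorems. Formula (3.5) costs $O(np^2)$ operations per point once $G(x)$ and the matrices $\Gamma_i$ are available. However, these matrices come from a probabilistic argument, and the proven bound on $\delta$ is very small. The constants in Theorem 3.7 come from an argument by contradiction and are not effective.

One case remains open. For the Frobenius norm and $n/(n-p)\to\infty$, our lower bound gives no obstruction, and we have not proved a dimension-free upper bound.
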